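# Short proofs for the submodular partitioning of chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main results of Frick, Sessa, Wood and Kamgarpour on partitioning mixed-integer convex chance constraints. The first states that the support rank is a monotone submodular function of the constraint rows. By writing each row as a supremum of affine functions, we identify the support rank with the dimension spanned by their slopes, and the result becomes the dimension formula of linear algebra. The second states that a greedy algorithm partitions $r$ rows within a factor $(2-2/r)^2$ of the optimal cost when the block cost is submodular. One chain of inequalities shows that the starting point of the algorithm is then already optimal. This improves the factor to $1$ and requires no approximation theory for submodular partitioning. Two examples illustrate the role of the submodularity hypothesis.

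*Key words:* chance constraints; scenario approach; support rank; submodularity.

## 1 Introduction

A decision taken under uncertainty can rarely satisfy its constraints for every outcome. A chance constrained program (CCP) asks only that they hold with a prescribed probability. The scenario approach [4] replaces this requirement by finitely many sampled constraints, and its cost depends on how many samples are needed.

In [10], the sample size was bounded in terms of the *support rank*, which counts the directions of the decision space that a constraint can restrict. In [6], the rows of a constraint were sampled separately and the violation probability was distributed among them. In [5], Frick, Sessa, Wood and Kamgarpour optimized the grouping of the rows as well. Their central result is that the support rank is monotone submodular [5, Thm. 2]. They also give a partitioning algorithm with an approximation guarantee [5, Thm. 3], which rests on the analysis of greedy splitting in [11]. For a prescribed number of blocks, simpler algorithms were later studied in [9,3], and the bound of [11] was shown to be tight in [2].

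In this note we prove both theorems of [5] in full generality, without using the lemmas of that paper. Our contributions are the following.

1) We prove submodularity of the support rank by reducing convex rows to affine ones. The proof in [5] takes the existence of a largest unconstrained subspace from [10], establishes an inclusion and an intersection property of these subspaces, and combines them in a dimension estimate. We compute the subspace explicitly, which gives existence, monotonicity and submodularity together. The resulting formula extends the known one for linear constraints [10, Ex. 3.5(b)].

2) We prove the approximation guarantee with factor $1$ in place of $(2-2/r)^2$. The proof needs neither the approximation theorem of [11] nor the correctness of the submodular minimization routine of [7]. It uses the Cauchy–Schwarz inequality and subadditivity. The latter is a standard lower bound in partitioning, see e.g. [3, Prop. 2.1]. Our observation is that here the starting point of the algorithm attains the bound.

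**Notation.** The rows are indexed by $\mathcal J:=\{1,\dots,r\}$. A set function $\gamma:2^{\mathcal J}\to\mathbb R$ has *increments* $\gamma(\mathcal A\cup\{j\})-\gamma(\mathcal A)$, where $j\notin\mathcal A$. It is *monotone* if these are non-negative, *submodular* if they do not increase when $\mathcal A$ is enlarged, and *modular* if they do not depend on $\mathcal A$. Blocks of a partition are non-empty. The orthogonal complement of a subspace $U\subseteq\mathbb R^n$ is $U^\perp$.

## 2 Partitioned scenario programs

We work in the setting of [5].

**Problem 1 (Mixed-integer convex CCP).**
$$
\min_{(x,y)\in\mathcal V}\ c^\top x\qquad\text{s.t.}\quad \mathbb P[f(x,y,w)\le 0]\ge 1-\epsilon .
$$

Here $\epsilon\in(0,1)$, the random parameter $w$ takes values in $\mathcal W$, and $\mathcal V\subseteq\mathbb R^n\times\{0,1\}^b$ is compact with convex sections in $x$. Let $\mathcal Y$ be the set of all $y$ such that $(x,y)\in\mathcal V$ for some $x$. For $y\in\mathcal Y$ and $w\in\mathcal W$, each row $f_j(\cdot,y,w):\mathbb R^n\to\mathbb R$, $j\in\mathcal J$, is convex.

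### 2.1 The support rank

For a non-empty set $\mathcal A\subseteq\mathcal J$, let $g_{\mathcal A}:=\max_{j\in\mathcal A}f_j$.

**Definition 1 (Support rank [10,5]).** A linear subspace $L\subseteq\mathbb R^n$ is *unconstrained* by $g_{\mathcal A}$ if
$$
g_{\mathcal A}(x+\xi,y,w)=g_{\mathcal A}(x,y,w)\qquad\text{for all }\xi\in L,\ (x,y)\in\mathcal V,\ w\in\mathcal W .
$$
Let $L_{\mathcal A}$ be the largest such subspace, and let $L_\emptyset:=\mathbb R^n$. The *support rank* of $\mathcal A$ is $\rho(\mathcal A):=n-\dim L_{\mathcal A}$.

The existence of $L_{\mathcal A}$ is part of Theorem 1 below.

### 2.2 The cost of a partition

Fix a confidence parameter $\beta\in(0,1/e)$ and a *cost metric* $\nu:2^{\mathcal J}\to\mathbb R_+$, that is, a monotone modular function which is positive on singletons. Examples are the number of rows, $\nu(\mathcal A)=|\mathcal A|$, and the sample complexity, $\nu\equiv1$.

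Let $\boldsymbol{\mathcal P}=\{\mathcal P_1,\dots,\mathcal P_P\}$ be a partition of $\mathcal J$. Block $i$ receives a violation level $\epsilon_i$ and the confidence parameter $\beta/P$. Following the bound of [1], it is assigned in [5] the sample size
$$
K_i=\frac{\kappa}{\epsilon_i}\Big(\ln\frac{2^bP}{\beta}+\rho(\mathcal P_i)-1\Big),\qquad \kappa:=\frac{e}{e-1}.
$$
The probabilistic guarantee behind this choice [5, Thm. 1] serves only as motivation here. Define the *block cost*
$$
\gamma_P(\mathcal A):=\sqrt{\Big(\ln\frac{2^bP}{\beta}+\rho(\mathcal A)-1\Big)\,\nu(\mathcal A)} . \tag{1}
$$
Since $\beta<1/e$, it is well defined, and it is positive for $\mathcal A\ne\emptyset$. Minimizing the total effort $\sum_iK_i\,\nu(\mathcal P_i)$ gives the following problem.

**Problem 2 (Partitioning problem [5]).** Minimize
$$
N(\boldsymbol{\mathcal P},\boldsymbol\epsilon):=\kappa\sum_{i=1}^P\frac{\gamma_P(\mathcal P_i)^2}{\epsilon_i}
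$$
over all partitions $\boldsymbol{\mathcal P}$ of $\mathcal J$, of any size $P\in\{1,\dots,r\}$, and all $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_P)>0$ with $\sum_i\epsilon_i\le\epsilon$.

In [5] the function $\gamma_P$ is written $\gamma$, and its submodularity is invoked at each size $P=2,\dots,r$. We keep the index visible.

## 3 Analysis of constraint partitioning

We treat the support rank first and then turn to Problem 2. The two arguments are independent.

### 3.1 The support rank is submodular

We use one textbook fact: a convex function $\mathbb R^n\to\mathbb R$ is a pointwise supremum of affine functions [8, Cor. 10.1.1 and Thm. 12.1].

**Theorem 1 ([5, Thm. 2]).** *In Problem 1, the subspace $L_{\mathcal A}$ exists for every $\mathcal A\subseteq\mathcal J$, and $\rho$ is monotone submodular.*

**Proof.** For each $j\in\mathcal J$, $y\in\mathcal Y$ and $w\in\mathcal W$, write $f_j(\cdot,y,w)$ as a supremum of affine functions $x\mapsto a^\top x+\alpha$, called its *pieces*. Let $U_j$ be the span of the slopes $a$ of all pieces of row $j$, over all $y$ and $w$, and let $U_{\mathcal A}:=\sum_{j\in\mathcal A}U_j$.

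Let $\mathcal A\neq\emptyset$. Translating $x$ by a vector of $U_{\mathcal A}^\perp$ changes no piece of a row in $\mathcal A$, so $U_{\mathcal A}^\perp$ is unconstrained by $g_{\mathcal A}$. Conversely, let $\xi$ lie in a subspace unconstrained by $g_{\mathcal A}$. Take any piece of any $f_j(\cdot,y,w)$ with $j\in\mathcal A$, and choose $x$ with $(x,y)\in\mathcal V$. Then
$$
a^\top(x+t\xi)+\alpha\ \le\ g_{\mathcal A}(x+t\xi,y,w)\ =\ g_{\mathcal A}(x,y,w)\qquad\text{for all }t\in\mathbb R,
$$
which forces $a^\top\xi=0$. Hence $L_{\mathcal A}=U_{\mathcal A}^\perp$, and
$$
\rho(\mathcal A)=\dim U_{\mathcal A}. \tag{2}
$$
This also holds for $\mathcal A=\emptyset$. By the dimension formula,
$$
\rho(\mathcal A\cup\{j\})-\rho(\mathcal A)=\dim U_j-\dim(U_j\cap U_{\mathcal A}),
$$
which is non-negative and does not increase when $\mathcal A$ is enlarged. $\square$

The ingredients are classical. The relation between the slopes of a convex function and its directions of constancy belongs to conjugate duality [8, Secs. 13–14], and the dimension of a sum of subspaces is the standard example of a linear polymatroid. Boundedness along a line is also used in [5, Lemma 1], there for general convex functions.

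### 3.2 The partitioning algorithm is exact for submodular costs

The algorithm of [5] equips a partition of size $P$ with the violation levels
$$
\epsilon_i^\star(\boldsymbol{\mathcal P}):=\epsilon\,\frac{\gamma_P(\mathcal P_i)}{\sum_{k=1}^P\gamma_P(\mathcal P_k)},\qquad i=1,\dots,P. \tag{3}
$$
Its candidate partitions come from the greedy splitting algorithm (GSA) of [11]. We need only that, for any set function $\gamma$, $\mathrm{GSA}(P,\gamma)$ returns some partition of size $P$ after $O(Pr^3)$ evaluations of $\gamma$. This is a count of loop iterations, given in Appendix A.

**Algorithm 1 (from [5]).**

1. Set $\boldsymbol{\mathcal P}^\star\leftarrow\{\mathcal J\}$.
2. For $P=2,\dots,r$, compute $\boldsymbol{\mathcal P}\leftarrow\mathrm{GSA}(P,\gamma_P)$, and replace $\boldsymbol{\mathcal P}^\star$ by $\boldsymbol{\mathcal P}$ if $N(\boldsymbol{\mathcal P},\boldsymbol\epsilon^\star(\boldsymbol{\mathcal P}))<N(\boldsymbol{\mathcal P}^\star,\boldsymbol\epsilon^\star(\boldsymbol{\mathcal P}^\star))$.
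3. Return $\boldsymbol{\mathcal P}^\star$ and $\boldsymbol\epsilon^\star(\boldsymbol{\mathcal P}^\star)$.

**Theorem 2.** *Let $r\ge2$. Algorithm 1 returns a feasible point of Problem 2 after $O(r^5)$ evaluations of the block costs. If $\gamma_P$ is submodular for $P=2,\dots,r$, then it returns $(\{\mathcal J\},\epsilon)$, and this point is optimal.*

Since $(2-2/r)^2\ge1$, this contains [5, Thm. 3].

**Proof.** The levels (3) are positive and sum to $\epsilon$, so the output is feasible. The number of evaluations is $\sum_{P=2}^rO(Pr^3)=O(r^5)$.

Now assume submodularity, and let $(\boldsymbol{\mathcal P},\boldsymbol\epsilon)$ be feasible with $P\ge2$ blocks. For disjoint sets $\mathcal A$ and $\mathcal B$, adding the elements of $\mathcal B$ one at a time gives
$$
\gamma_P(\mathcal A\cup\mathcal B)-\gamma_P(\mathcal A)\le\gamma_P(\mathcal B)-\gamma_P(\emptyset)\le\gamma_P(\mathcal B). \tag{4}
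$$
By the Cauchy–Schwarz inequality with $\sum_i\epsilon_i\le\epsilon$, then (4), then (1),
$$
\epsilon\sum_{i=1}^P\frac{\gamma_P(\mathcal P_i)^2}{\epsilon_i}\ \ge\ \Big(\sum_{i=1}^P\gamma_P(\mathcal P_i)\Big)^2\ \ge\ \gamma_P(\mathcal J)^2\ >\ \gamma_1(\mathcal J)^2 .
$$
That is, $N(\boldsymbol{\mathcal P},\boldsymbol\epsilon)>N(\{\mathcal J\},\epsilon)$. For $P=1$ the cost decreases in $\epsilon_1$, so $\epsilon_1=\epsilon$ is best. Thus Algorithm 1 starts at the optimum and never leaves it. $\square$

Note that submodularity enters only through the subadditivity (4), so that weaker hypothesis suffices. There is no conflict with the tightness result of [2], because Problem 2 does not prescribe the number of blocks.

## 4 Examples

We apply the results to two cost metrics. The first always satisfies the hypothesis of Theorem 2. The second shows that the trivial partition can be far from optimal without it.

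### 4.1 Sample complexity

Let $\nu\equiv1$. An increment of $\gamma_P$ has the form $\sqrt{s+\delta}-\sqrt s$, where
$$
s=\ln(2^bP/\beta)+\rho(\mathcal A)-1,\qquad \delta=\rho(\mathcal A\cup\{j\})-\rho(\mathcal A)\ge0 .
$$
By Theorem 1, enlarging $\mathcal A$ does not decrease $s$ and does not increase $\delta$. Hence $\gamma_P$ is submodular, and Theorem 2 applies to every instance. This explains why the experiments in [5, Sec. 4.1] always produced the trivial partition for this metric.

### 4.2 Number of rows

We adapt [5, Ex. 1 and Prop. 1] to a nonlinear constraint. Let $\nu(\mathcal A)=|\mathcal A|$, $b=0$, $r=n+1$, and
$$
f_j(x,w)=x_1-w_j\quad(j=1,\dots,n),\qquad f_r(x,w)=\|x\|_2-w_r .
$$
The norm is the supremum of $a^\top x$ over all unit vectors $a$. By (2), the blocks $\mathcal P_1=\{1,\dots,n\}$ and $\mathcal P_2=\{r\}$ have support ranks $1$ and $n$, and $\rho(\mathcal J)=n$. Therefore
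$$
\begin{aligned}
N(\{\mathcal J\},\epsilon)&=\frac{\kappa}{\epsilon}\,(n+1)\Big(\ln\frac1\beta+n-1\Big),\\
N\big(\{\mathcal P_1,\mathcal P_2\},(\tfrac\epsilon2,\tfrac\epsilon2)\big)&=\frac{2\kappa}{\epsilon}\Big((n+1)\ln\frac2\beta+n-1\Big).
\end{aligned}
$$
The first cost is quadratic in $n$ and the second is linear, so the gain from partitioning is unbounded.

## 5 Conclusions

We have shown that the support rank of a mixed-integer convex constraint is the dimension spanned by the slopes of its affine pieces, from which submodularity is immediate. We have also replaced the approximation analysis of the partitioning algorithm by a direct proof of optimality. That proof shows that partitioning can lower the cost only when the block cost fails to be subadditive. Guarantees for this case are not addressed here and are the natural next question.

## A Counting the evaluations of greedy splitting

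We recall the procedures of [7,11] and their operation counts. Let $\gamma$ be an arbitrary set function on $\mathcal J$.

*Splitting one block* [7]. Given a block $\mathcal B$ with $m\ge2$ elements, put $h(X):=\gamma(X)+\gamma(\mathcal B\setminus X)-\gamma(\mathcal B)$. Divide $\mathcal B$ into singleton groups, and repeat the following round while at least two groups remain.

1. List the groups, beginning with any one. Always append an unlisted group $G$ that minimizes $h(X\cup G)-h(G)$, where $X$ is the union of the groups already listed.
2. Record the last group, and merge the last two.

Return the split $\{X,\mathcal B\setminus X\}$, where $X$ is a recorded set with the least value of $h$. Every recorded set is a non-empty proper subset of $\mathcal B$. There are $m-1$ rounds with $O(m^2)$ evaluations each, for a total of $O(m^3)$.

*Greedy splitting* [11]. Starting from $\{\mathcal J\}$, $\mathrm{GSA}(P,\gamma)$ performs $P-1$ steps. Each step runs the routine above on every block with at least two elements, and carries out a returned split with the least value of $h$. Such a block exists, because there are fewer than $P\le r$ blocks. Each step adds one block and uses $O(\sum_{\mathcal B}|\mathcal B|^3)=O(r^3)$ evaluations. The output is therefore a partition of size $P$, obtained with $O(Pr^3)$ evaluations.
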